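# EXCEPTIONAL SETS IN THE TANGENCY CONDITION FOR FLOW-INVARIANCE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. By a theorem of Clarke, a closed set $F\subset R^n$ is flow-invariant for a Lipschitz multifunction $X$ iff $X$ is tangent to $F$, in the generalized sense, at every point. We determine how far the word "every" can be relaxed when $F$ is a topological $k$-manifold without boundary ($1\le k<n$), or the closure of an open set ($k=n-1$), and the values of $X$ span at least $q$ dimensions. If $q\ge k$, a set of zero $k$-dimensional measure may be exempted. If $1\le q<k$, a set of finite $q$-dimensional measure may be exempted, but some sets of $\sigma$-finite measure may not, and an integral test gives the exact borderline. In particular, there is a topological sphere in $R^3$ to which a fixed nonzero vector is tangent outside countably many line segments.

**Introduction.** Clarke [4, Theorem 4.4] characterized the flow-invariant sets of a Lipschitz multifunction by means of his tangent cone, and recovered in this way theorems of Bony [2] and Brezis [3]. The Lipschitz hypothesis in such results has been weakened in several ways [7], [12], [16], and in time-dependent problems a null set of times may be disregarded [8]. We ask instead which sets of *points of $F$* may be disregarded.

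For an arbitrary closed set nothing can be spared, as a segment shows: a field parallel to it fails to be tangent at one endpoint only. For a surface without boundary, or a solid, one expects tangency almost everywhere on the surface to be enough. This is true of Lipschitz surfaces, and we shall see that it fails for every weaker modulus of continuity. The critical dimension of the exceptional set is then determined by the number of independent velocities in $X(x)$.

More precisely, let $F$ and $k$ be as in the abstract, and let each $X(x)$ contain $q$ independent vectors. Let $\theta(x)$ measure the failure of tangency at $x$ (see (1.1)), and let $H^s$ denote Hausdorff measure. When $q\ge k$, invariance follows if $\theta=0$ holds $H^k$-almost everywhere. When $1\le q<k$, suppose that on each bounded set
$$\int_{\{\theta>\tau\}}\theta\,dH^q=O(\Lambda(\tau)),$$
where $\Lambda\ge1$ is nonincreasing. This implies invariance for all such $F$ and $X$ if and only if
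$$\int_0^1\Lambda(\tau)^{-1/(k-q)}\,\frac{d\tau}{\tau^2}=\infty .$$
For example, local integrability of $\theta^p$ with respect to $H^q$ is sufficient exactly when $0<p\le k-q+1$.

After preliminaries (§1), we study a set that is not invariant near a point of exit (§§2, 3). The invariance theorem is proved in §4. The matching examples, in which $X$ is constant, are constructed in §5.

**1. The defect of tangency.** Throughout, $F$ is a nonempty closed subset of $R^n$ with distance function $d_F$, and $X$ is a multifunction from $R^n$ to $R^n$ with nonempty compact values, Lipschitz in the Hausdorff metric. The set $F$ is *flow-invariant* if every absolutely continuous solution of $\dot x\in X(x)$ that starts in $F$ remains there. Following [4], for $x\in F$ we put
$$d_F^\circ(x;v)=\limsup_{x'\to x;\ \delta\downarrow0}[d_F(x'+\delta v)-d_F(x')]/\delta .$$
This quantity lies in $[0,|v|]$, is convex in $v$, and is upper semicontinuous (u.s.c.) in $(x,v)$. The tangent cone $T_F(x)$ is the closed convex cone of those $v$ for which it vanishes.

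(1.1) DEFINITION. The *defect* of $X$ at $x\in F$ is
$$\theta(x)=\max\{d_F^\circ(x;v):v\in X(x)\},$$
and the *exceptional set* is $N=\{x\in F:\theta(x)>0\}$. We say that $X$ has *rank at least $q$ on $N$* if $X(x)$ contains $q$ linearly independent vectors for each $x\in N$.

Thus $N$ consists of the points where $X(x)\not\subset T_F(x)$, and Clarke's theorem states that $F$ is flow-invariant iff $N$ is empty. The function $\theta$ is u.s.c. and locally bounded, and $d_F^\circ(x;v)\le\theta(x)$ for all $v\in\operatorname{co}X(x)$. The rank condition is automatic for $q=1$.

We also need the contingent cone $K_F(x)$, the set of limits of $(x_i-x)/\delta_i$ with $x_i\in F$ and $\delta_i\downarrow0$.

(1.2) LEMMA. *Let $x\in F$. If for every $y\in F$ near $x$ there is $w\in K_F(y)$ with $|w-v|\le\epsilon$, then $d_F^\circ(x;v)\le\epsilon$.*

PROOF. Let $z\notin F$ be near $x$, let $y$ be a closest point to $z$ in $F$, and put $\zeta=(z-y)/|z-y|$. Then $y$ is near $x$, and $\zeta\cdot w\le0$ for all $w\in K_F(y)$. Hence $\zeta\cdot v\le\epsilon$. By [4, (1.4) and (2.5)], $d_F^\circ(x;v)$ is at most the supremum of $0$ and the limits of such numbers $\zeta\cdot v$ as $z\to x$. Q.E.D.

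(1.3) DEFINITION. Let $k$ be an integer, $1\le k\le n-1$. We call $F$ *$k$-thick* if each $p\in F$ has at least one of the following properties:

(a) Every neighborhood of $p$ meets $F$ in a set of positive $H^{k+1}$ measure.

(b) The point $p$ lies in a subset of $F$ homeomorphic to $R^k$.

A topological $k$-manifold without boundary is $k$-thick by (b), however wildly it is embedded. The closure of an open set is $(n-1)$-thick by (a).

**2. Points of exit.** In this section and the next we assume that $F$ is $k$-thick and *not* flow-invariant, and that $X$ has rank at least $q$ on $N$, where $1\le q\le k$. We write
$$z=(t,y)=(t,a,b)\in R\times R^{q-1}\times R^{n-q},\qquad \pi z=y,\qquad e=(1,0,0).$$
When $q=1$, the space $R^{q-1}$ is a single point, of measure one.

(2.1) PROPOSITION. *There is a bi-Lipschitz map $\Psi$ of an open set $U$ onto an open ball $W$ about $0$, with Lipschitz constant at most $\kappa$ for some $\kappa\ge1$, such that $S=\Psi(F\cap U)$ and $\vartheta=\kappa\,\theta\circ\Psi^{-1}$ have the following properties:*

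(1) *$0\in S$, and $se\notin S$ for all small $s>0$.*

(2) *For each $z\in S$ and each $c\in R^{q-1}$ with $|c|\le q^{-2}$, there is $w\in K_S(z)$ with*
$$|w-(1,c,0)|\le\vartheta(z)+|c|/4 .$$

PROOF. By Clarke's theorem there are $x_0\in N$ and $v\in X(x_0)\setminus T_F(x_0)$. Some open ball about $v$ misses $T_F(x_0)$. The intersection of this ball with $\operatorname{co}X(x_0)$ has the same linear span as $X(x_0)$, so it contains independent vectors $v_1,\dots,v_q$.

A Lipschitz multifunction with compact convex values in $R^n$ has a Lipschitz selection through any given point of its graph [1, Chapter 9]. Choose such selections $X_i$ of $\operatorname{co}X$ with $X_i(x_0)=v_i$, and set
$$Y=(X_1+\dots+X_q)/q,\qquad V_i=X_i-X_q\quad(i<q).$$
Then $Y(x_0)\notin T_F(x_0)$. By (1.2) and the continuity of $Y$, there are points $p\in F$ arbitrarily near $x_0$ with $Y(p)\notin K_F(p)$. Fix one at which $Y(p),V_1(p),\dots,V_{q-1}(p)$ are independent. If $\gamma_t$ is the flow of $Y$, then $\gamma_s(p)\notin F$ for all small $s>0$.

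Let $A$ be a linear automorphism of $R^n$ with $Ae=Y(p)$ and $A(0,c,0)=\sum c_iV_i(p)$. Put $\Phi(t,y)=\gamma_t(p+A(0,y))$. The map
$$\Phi(t,y)-p-A(t,y)=\int_0^t[Y(\Phi(\sigma,y))-Y(p)]\,d\sigma$$
has arbitrarily small Lipschitz constant on a sufficiently small ball $W$ about $0$. Hence $\Phi$ maps $W$ bi-Lipschitzly onto an open set $U$. If $\Psi$ is its inverse, then $\Psi-A^{-1}$ also has arbitrarily small Lipschitz constant. Assertion (1) is now clear.

For (2), let $x=\Phi(z)$ and $u=\sum c_iV_i(x)$. Since $|c|\le q^{-2}$, the vector $Y(x)+u$ is a convex combination of the $X_i(x)$. Thus $d_F^\circ(x;Y(x)+u)\le\theta(x)$, and there are points $x_\delta\in F$ with
$$|x_\delta-\gamma_\delta(x)-\delta u|\le\delta\theta(x)+o(\delta).$$
We have $\Psi(\gamma_\delta(x))=z+\delta e$ for small $\delta$. If $W$ was chosen small enough, the continuity of the $V_i$ and the estimate on $\Psi-A^{-1}$ give
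$$|\Psi(\gamma_\delta(x)+\delta u)-\Psi(\gamma_\delta(x))-\delta(0,c,0)|\le\delta|c|/4 .$$
Any cluster point $w$ of $(\Psi(x_\delta)-z)/\delta$ therefore satisfies (2). Q.E.D.

We show next that the lines parallel to $e$ which leave $S$ are numerous. This is the only use of thickness.

(2.2) PROPOSITION. *There are $r,s>0$ such that the cylinder $E=[-r,s]\times\{|y|\le r\}$ lies in $W$, its lid $\{s\}\times\{|y|\le r\}$ misses $S$, and the set*
$$P=\pi(S\cap E)\cap\{|y|<r\}$$
*has positive $H^k$ measure.*

PROOF. The set $S$ is closed in $W$, so by (2.1)(1) the first two requirements hold if $s$, and then $r$, are small. Suppose $H^k(P)=0$. Then $\Sigma=[-r,s]\times P$ has $H^{k+1}$ measure zero. Since $\Sigma$ contains a neighborhood of $0$ in $S$, this is impossible if $p=\Psi^{-1}(0)$ satisfies (1.3)(a).

If $p$ satisfies (1.3)(b), there is a continuous injection $\phi$ of the closed unit ball $D\subset R^k$ into $S$ with $\phi(0)=0$. We may assume that $s$ and $r$ were chosen so that $E$ misses $\phi(\partial D)$. Let $\chi(y)$ be continuous, with values in $[0,1]$, equal to $1$ for $|y|\le r/2$ and to $0$ for $|y|\ge r$. For $0\le\lambda\le1$ define
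$$J_\lambda(t,y)=(t-\lambda\chi(y)(t+r),\,y)\quad\text{on }S\cap E,\qquad J_\lambda(z)=z\quad\text{on }S\setminus E .$$
Because the lid misses $S$, this is a continuous homotopy on $S$. Each point $J_\lambda(z)$ either equals $z$ or belongs to $\Sigma$. Moreover, $J_1(S)$ misses the open ball of radius $\rho_0=\min(r/2,s)$ about $0$.

Choose $\eta\in(0,1)$ so that $|\phi(u)|<\rho_0/2$ for $|u|\le\eta$. Approximating $\phi^{-1}$, we find a Lipschitz map $g:R^n\to R^k$ with $|g(\phi(u))-u|<\eta/2$ on $D$. The Lipschitz map $z\mapsto(g(z),|z|)$ sends $\Sigma$ to a null set in $R^{k+1}$. Choose $(v,\rho)$ outside this null set, with $|v|<\eta/2$ and $\rho_0/2<\rho<\rho_0$. Then

(2.3) $$g(\phi(u))=v\quad\text{implies}\quad |u|<\eta\ \text{ and }\ |\phi(u)|<\rho .$$

The set
$$\Omega=\{(\lambda,u)\in[0,1]\times\operatorname{int}D:\ |J_\lambda(\phi(u))|<\rho\}$$
is bounded and relatively open in $[0,1]\times R^k$. On its relative boundary we have $g(J_\lambda(\phi(u)))\ne v$. This follows from (2.3) if $J_\lambda$ fixes $\phi(u)$, as it does for $u\in\partial D$, and from the choice of $(v,\rho)$ otherwise.

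Under these conditions the Brouwer degree of $g\circ J_\lambda\circ\phi$ at $v$, taken on the section $\Omega_\lambda$, is independent of $\lambda$ [13, Chapter 2]. For $\lambda=0$ it equals the degree on $\operatorname{int}D$, by (2.3), and this is $1$. For $\lambda=1$ the section is empty and the degree is $0$, a contradiction. Q.E.D.

**3. Arcs in slices.** We now assume in addition that $H^k(N)=0$. Put $\vartheta_0=1/(24q^2)$. The set $N_0=\{z\in S\cap E:\vartheta(z)\ge\vartheta_0\}$ is compact and $H^k$-null. By (2.2), the $\sigma$-compact set $P\setminus\pi(N_0)$ contains a compact set $P'$ with $H^k(P')>0$. Choose $r_1>0$ so that the closed $r_1$-neighborhood of $P'$ lies in $\{|y|<r\}$ and misses $\pi(N_0)$.

Let $\mathcal L$ be the set of linear maps $L:R^{n-q}\to R^{q-1}$ of norm at most $1$, and put $\alpha_L(a,b)=a+Lb$. An arc in $S$ which tries to follow $e$ must drift sideways before reaching the lid. The extra velocities in $X$ allow us to keep it in a level set of $\alpha_L\circ\pi$ while it does so.

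(3.1) LEMMA. *For each $(y,L)\in P'\times\mathcal L$ there is a Lipschitz arc $z:[0,T]\to S\cap E$, with $T\le T_0=2(r+s)$, such that*

(1) *$\pi z(0)=y$, $\ |\pi z(\sigma)-y|\le r_1$ for all $\sigma$, and $|\pi z(T)-y|=r_1$;*

(2) *$\alpha_L(\pi z(\sigma))=\alpha_L(y)$ for all $\sigma$;*

(3) *$|\dot z-e|\le6\vartheta(z)\le1/4$ a.e.*

*The pair $(T,z)$ may be chosen as a Borel function of $(y,L)$.*

PROOF. We use Haddad's theorem [10]. It states that if $Z\subset R^n$ is locally compact, and $G$ is an u.s.c. multifunction on $Z$ with compact convex values such that $G(z)\cap K_Z(z)\ne\emptyset$ for all $z\in Z$, then from every point of $Z$ there issues a local solution of $\dot z\in G(z)$ lying in $Z$.

For $0<\eta\le\vartheta_0$ take
$$Z=\{z\in S\cap E:\ |\pi z-y|<r_1,\ \ |\alpha_L(\pi z-y)|\le\eta\},$$
$$G(z)=\{w:|w-e|\le6\vartheta(z)+2\eta\}.$$
On $Z$ we have $\vartheta<\vartheta_0$, so every $w\in G(z)$ is within $1/3$ of $e$.

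Let $z\in Z$. If $|\alpha_L(\pi z-y)|<\eta$, take $w$ from (2.1)(2) with $c=0$. Otherwise $\nu=\alpha_L(\pi z-y)/\eta$ is a unit vector, and we take $w$ corresponding to $c=-(4\vartheta(z)+\eta)\nu$. Since $\alpha_L$ has norm at most $2$, in this second case
$$\nu\cdot\alpha_L(\pi w)\le-|c|+2(\vartheta(z)+|c|/4)=-\eta/2<0 .$$
In both cases $|w-e|\le\vartheta(z)+5|c|/4$, so $w\in G(z)$. The point $z$ is not on the lid or the side of $E$, and the first component of $w$ is positive. Thus $w$ points strictly into every constraint active at $z$, and $w\in K_S(z)$ implies $w\in K_Z(z)$.

Start a solution at a point of $S\cap E$ above $y$ and continue it maximally. Its first coordinate increases at rate at least $1/2$, so it lasts a time $T\le T_0$. Its speed is bounded, so it has a limit at time $T$. By maximality this limit satisfies $|\pi z(T)-y|=r_1$.

Extend these arcs to $[0,T_0]$ as constants after time $T$, and let $\eta\to0$ along a sequence for which the times converge and the arcs converge uniformly. The limit satisfies (1) and (2). Since $\vartheta$ is bounded and u.s.c., Fatou's lemma gives

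(3.2) $$|z(\sigma')-z(\sigma)-(\sigma'-\sigma)e|\le6\int_\sigma^{\sigma'}\vartheta(z)\qquad(0\le\sigma\le\sigma'\le T),$$

which yields (3).

The same passage to the limit shows that the set of all $(y,L,T,z)$ satisfying the conditions of the lemma is compact. A continuous surjection of compact metric spaces has a Borel right inverse [15, §I.4], and this proves the last assertion. Q.E.D.

By Frostman's lemma [14, Theorem 8.8], $P'$ carries a probability measure $\mu$ which gives each ball of radius $\rho$ mass at most $C\rho^k$. Here and below, $C$ denotes various constants independent of $\rho$, $\tau$ and $L$. We choose $y$ according to $\mu$ and, independently, $L$ according to normalized Lebesgue measure on $\mathcal L$. For the corresponding arc, and for $\tau>0$, define
$$\ell_{y,L}(\tau)=\int_{\{\sigma\in[0,T]:\ \vartheta(z(\sigma))\le\tau\}}\vartheta(z(\sigma))\,d\sigma .$$
By Fubini's theorem,

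(3.3) $$\int_0^\infty\ell_{y,L}(\tau)\,\frac{d\tau}{\tau^2}\le T_0 .$$

The number $\ell_{y,L}(\tau)$ controls the drift due to small defects. The drift due to larger ones is controlled, for all the arcs together, by
$$M(\tau)=\int_{S\cap E\cap\{\vartheta>\tau\}}\vartheta\,dH^q .$$

(3.4) PROPOSITION. *For $\tau>0$ and $0<\rho\le r_1$,*
$$\operatorname{Prob}\{\ell_{y,L}(\tau)\le\rho/24\}\le C\,[\rho^{k-q}M(\tau)]^{1/2}.$$

REMARK. The count of disjoint arcs below resembles the lower bounds for irrigation networks in [5]. The averaging over $L$ is Kaufman's argument for the projection theorem [11].

PROOF. Let $P_L=\{y\in P':\ell_{y,L}(\tau)\le\rho/24\}$, and let $Q$ range over a grid of half-open cubes of side $\rho$ in $R^{n-1}$. We first show that

(3.5) $$\sum_Q\operatorname{meas}\alpha_L(P_L\cap Q)\le CM(\tau)/\rho .$$

For $y\in P_L$, follow the arc up to, but not including, the first time at which $|\pi z-y|=\rho/2$. By (3.1)(3), the integral of $\vartheta(z)$ over this time interval is at least $\rho/12$. The times at which $\vartheta>\tau$ therefore contribute at least $\rho/24$. The arc is injective, since its first coordinate increases, and its speed is at least $1/2$. Hence the integral of $\vartheta\,1_{\{\vartheta>\tau\}}$ over this initial piece, with respect to $H^1$, is at least $\rho/48$. Pieces belonging to points $y$ at least $\rho$ apart are disjoint.

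For $a\in R^{q-1}$, let $j(a)$ be the number of cubes meeting $P_L\cap\alpha_L^{-1}(a)$. Sorting the cubes by the parities of their coordinates, we find at least $2^{1-n}j(a)$ points of this set which are pairwise at least $\rho$ apart. By (3.1)(2), their arcs lie in the slice $S_a=\{z\in S\cap E:\alpha_L(\pi z)=a\}$. Consequently
$$\rho\,j(a)\le C\int_{S_a\cap\{\vartheta>\tau\}}\vartheta\,dH^1 .$$
Eilenberg's inequality [14, Theorem 7.7] gives $\int^*H^1(A\cap S_a)\,da\le CH^q(A)$ for every set $A$. Writing $\vartheta\,1_{\{\vartheta>\tau\}}$ as a countable positive combination of indicator functions, we obtain $\rho\int j(a)\,da\le CM(\tau)$. This is (3.5).

We show next that for almost every $L$ the image of $\mu|_Q$ under $\alpha_L$ has a density $f_{Q,L}$, and that

(3.6) $$\int_{\mathcal L}\|f_{Q,L}\|_2^2\,dL\le C\mu(Q)\rho^{k-q+1}.$$

For $q=1$ this is the inequality $\mu(Q)^2\le C\mu(Q)\rho^k$. Let $q\ge2$. For $w=(a,b)\ne0$ and $\delta>0$,
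$$\operatorname{Prob}\{|\alpha_L(w)|\le\delta\}\le C(\delta/|w|)^{q-1}.$$
To see this we may assume $\delta<|w|/2$. If $|b|\le|w|/4$, the event is empty. Otherwise $Lb$ has a density bounded by $C|b|^{1-q}$, which gives the estimate.

Let $g_\delta$ be the convolution of the image measure with the normalized indicator of a ball of radius $\delta$. Then
$$\|g_\delta\|_2^2\le C\delta^{1-q}(\mu\times\mu)\{(y,y')\in Q\times Q:|\alpha_L(y-y')|\le2\delta\}.$$
Since $k>q-1$, the bound on $\mu$ gives
$$\int_{\mathcal L}\|g_\delta\|_2^2\,dL\le C\int_Q\int_Q|y-y'|^{1-q}\,d\mu\,d\mu\le C\mu(Q)\rho^{k-q+1}.$$
Letting $\delta\to0$, we obtain (3.6) from Fatou's lemma and weak compactness in $L^2$.

Finally, by the Cauchy–Schwarz inequality and (3.5),
$$\mu(P_L)\le\sum_Q\int_{\alpha_L(P_L\cap Q)}f_{Q,L}\le[CM(\tau)/\rho]^{1/2}\Big(\sum_Q\|f_{Q,L}\|_2^2\Big)^{1/2}.$$
Integrating over $\mathcal L$ and using Jensen's inequality and (3.6) completes the proof. Q.E.D.

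**4. Flow-invariance with an exceptional set.** We drop the standing assumptions of §§2 and 3. Given $q$, a ball $B\subset R^n$ and $\tau>0$, put
$$\Lambda_B(\tau)=\int_{B\cap\{\theta>\tau\}}\theta\,dH^q .$$

(4.1) THEOREM. *Let $1\le q\le k\le n-1$. Let $F$ be closed and $k$-thick, and let the Lipschitz multifunction $X$ have rank at least $q$ on $N$. Then $F$ is flow-invariant in each of the following cases:*

(a) *$q=k$ and $H^k(N)=0$.*

(b) *$q<k$ and, for every ball $B$,*

(4.2) $$\int_0^1(1+\Lambda_B(\tau))^{-1/(k-q)}\,\frac{d\tau}{\tau^2}=\infty .$$

PROOF. Suppose that $F$ is not flow-invariant. In case (b), the nonincreasing function $\Lambda_B$ must be finite for all $\tau>0$. Thus $N$ has $\sigma$-finite $H^q$ measure, and $H^k(N)=0$ in this case too. The results of §3 therefore apply. If $B$ contains $U$, then
$$M(\tau)\le\kappa^{q+1}\Lambda_B(\tau/\kappa).$$

In case (a) we have $M=0$, and we set $\rho(\tau)=r_1$. In case (b) we set
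$$\rho(\tau)=c\,(1+\Lambda_B(\tau/\kappa))^{-1/(k-q)}$$
with a small constant $c\in(0,r_1]$. In both cases the probability in (3.4) is at most $1/2$, so the expectation of $\ell_{y,L}(\tau)$ is at least $\rho(\tau)/48$. Taking expectations in (3.3), we find
$$\int_0^\infty\rho(\tau)\,\frac{d\tau}{\tau^2}\le48\,T_0 .$$
But this integral diverges, trivially in case (a) and by (4.2) in case (b). Q.E.D.

A multifunction of rank greater than $k$ is covered by (a). In (a), measure zero cannot be replaced by small measure. It suffices to let $X$ consist of a basis of a $k$-plane, and to let $F$ be that plane with a small smooth bump.

(4.3) COROLLARY. *Let $F$ and $X$ be as in (4.1), with $q<k$. If*
$$\int_{B\cap F}\theta^{\,k-q+1}\,dH^q<\infty$$
*for every ball $B$, then $F$ is flow-invariant. In particular, this is so if $X(x)\subset T_F(x)$ outside a set of finite $H^q$ measure.*

PROOF. We have $\Lambda_B(\tau)\le C_B\tau^{q-k}$, so the integrand in (4.2) is at least a positive multiple of $1/\tau$. The last assertion follows because $\theta$ is locally bounded. Q.E.D.

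On a Lipschitz manifold the rank plays no part.

(4.4) PROPOSITION. *Let $1\le k\le n-1$, and let the closed set $F$ be locally bi-Lipschitz equivalent to open subsets of $R^k$. If $H^k(N)=0$, then $F$ is flow-invariant.*

PROOF. Suppose not, and apply §2 with $q=1$. Let $\phi$ be a bi-Lipschitz parametrization of a relatively open subset of $S$. For almost every $u$, the map $\phi$ is differentiable at $u$ and $\vartheta(\phi(u))=0$. At such a point $K_S(\phi(u))$ is the range of $D\phi(u)$, and it contains $e$ by (2.1)(2). Hence $D(\pi\circ\phi)$ has rank less than $k$ almost everywhere. The area formula gives $H^k(\pi(S))=0$, contrary to (2.2). Q.E.D.

REMARK. Bony's condition [2] for a vector field is that $(z-y)\cdot X(y)\le0$ whenever $y$ is a closest point to $z$ in $F$. Imposed at all points, it is equivalent to Clarke's, but Theorem (4.1) has no counterpart for it.

Indeed, the Takagi–van der Waerden function $w$ can be touched from below by a parabola only at dyadic rationals [9]. Let $F$ be the epigraph of $w(y_1)+\dots+w(y_{n-1})$, and let $X$ be the downward unit vector. Then Bony's condition fails at only countably many points of $F$, yet $F$ is not invariant.

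**5. Sharpness.** We now show that (4.2) cannot be weakened, for any $k$ and $q$ with $q<k$.

(5.1) THEOREM. *Let $1\le q<k\le n-1$, and let $\Lambda:(0,1]\to[1,\infty)$ be nonincreasing, with*

(5.2) $$\int_0^1\Lambda(\tau)^{-1/(k-q)}\,\frac{d\tau}{\tau^2}<\infty .$$

*There exist a constant multifunction $X$, consisting of $q$ orthonormal vectors, and a set in $R^{k+1}\subset R^n$ which is the closure of its interior in $R^{k+1}$ and whose boundary there is homeomorphic to the product of a $(k-q+1)$-sphere and $R^{q-1}$, such that the following hold whether $F$ is this set or its boundary:*

(1) *$F$ is not flow-invariant for $X$.*

(2) *$N$ lies in countably many sets of the form (line segment) $\times\,R^{q-1}$.*

(3) *For each ball $B$ there is a constant $C_B$ with $\Lambda_B\le C_B\Lambda$ on $(0,1]$.*

REMARK. The construction uses a series of Takagi type whose terms vanish on grids of lines. The nearest earlier example known to us is that of Donaire, Llorente and Nicolau [6], a function in the Zygmund class whose difference quotients are bounded only on a set of $\sigma$-finite length. Here we need steep descent throughout a neighborhood of each point off a grid, together with exact estimates of length.

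Put $m=k-q+1\ge2$ and $I=[0,1]^m$, and write $|\cdot|_1$ for the $\ell^1$ norm. Let $1=h_0>h_1>\cdots$ be powers of $2$ with $\sum8^jh_j<\infty$. Let $\Gamma_j$ be the set of $y\in I$ having at most one coordinate outside $h_j\mathbb Z$. These sets are closed, they increase with $j$, and
$$H^1(\Gamma_j)\le m(2/h_j)^{m-1}.$$
For $y\in I$ define
$$\psi_j(y)=\sum_i\operatorname{dist}(y_i,h_j\mathbb Z),\qquad d_j(y)=\psi_j(y)-\max_i\operatorname{dist}(y_i,h_j\mathbb Z),$$
$$\varphi_j=2d_j+\min(d_j,\psi_{j+1}),\qquad f=\sum_{j\ge0}8^j\varphi_j .$$
The function $d_j$ is the $\ell^1$ distance to $\Gamma_j$. Hence $\varphi_j$ vanishes on $\Gamma_j$, has $\ell^1$ Lipschitz constant at most $3$, and satisfies $2d_j\le\varphi_j\le3mh_j/2$. It follows that $f$ is continuous, and that

(5.3) $$\sum_{i<j}8^i\varphi_i\ \text{ has }\ell^1\text{ Lipschitz constant at most }\tfrac37\,8^j .$$

(5.4) LEMMA. *If $y\in I\setminus\Gamma_j$, there are points $y'\ne y$ of $I$, arbitrarily near $y$, with*
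$$f(y')\le f(y)-\tfrac12\,8^j|y'-y|_1 .$$

PROOF. Suppose first that $y$ lies in no $\Gamma_l$. For $l\ge j$, let $y'$ be a point of $\Gamma_l$ with $|y'-y|_1=d_l(y)$. All terms of $f$ of index at least $l$ vanish at $y'$. By (5.3),
$$f(y')-f(y)\le(\tfrac37-2)\,8^l|y'-y|_1 .$$
Letting $l\to\infty$ gives the result.

Otherwise $y\in\Gamma_{l+1}\setminus\Gamma_l$ for some $l\ge j$. The terms of index greater than $l$ vanish on $\Gamma_{l+1}$. In view of (5.3), it suffices to find a short coordinate segment in $\Gamma_{l+1}$, starting at $y$, along which $\varphi_l$ decreases at rate at least $1$. Any such segment along which $d_l$ decreases at rate $1$ will do. Put $a_i=\operatorname{dist}(y_i,h_l\mathbb Z)$; at least two of these numbers are positive.

If all coordinates of $y$ lie in $h_{l+1}\mathbb Z$, choose $i$ so that $a_i>0$ and the maximum of $a_1,\dots,a_m$ is attained at another index. Moving $y_i$ toward a nearest point of $h_l\mathbb Z$ decreases $d_l$ at rate $1$.

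If not, exactly one coordinate, say $y_1$, lies outside $h_{l+1}\mathbb Z$. Then $a^*=\max_{i\ge2}a_i$ is a positive multiple of $h_{l+1}$, and $a_1\ne a^*$. If $a_1<a^*$, moving $y_1$ toward a nearest point of $h_l\mathbb Z$ again decreases $d_l$ at rate $1$. If $a_1>a^*$, then for small changes of $y_1$ the function $d_l$ is constant, and $d_l\ge h_{l+1}>\psi_{l+1}$. Moving $y_1$ toward a nearest point of $h_{l+1}\mathbb Z$ then decreases $\varphi_l=2d_l+\psi_{l+1}$ at rate $1$. Q.E.D.

PROOF OF (5.1). Consider first $q=1$, so that $m=k$. Let $F$ be the set
$$\{(y,t):y\in I,\ f(y)\le t\le f(y)+1\}\subset R^{m+1},$$
or its boundary in $R^{m+1}$. The map $(y,t)\mapsto(y,t-f(y))$ identifies these with a cube and its boundary. Let $X$ consist of the vector $v=(0,-1)$. Since $F$ is compact, (1) holds.

At a point of $F$ lying on neither of the graphs of $f$ and $f+1$, a short downward segment stays in $F$. So $v$ is contingent at these points. As they form a relatively open subset of $F$, (1.2) gives $\theta=0$ on them.

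At a point of either graph above $y\notin\Gamma_j$, take the points of the same graph above the $y'$ of (5.4), and divide the increments by $f(y)-f(y')$. These divisors tend to $0$ because $f$ is continuous. We obtain a contingent vector $(w,-1)$ with $|w|\le2\cdot8^{-j}$. Since $\Gamma_j$ is closed, (1.2) yields

(5.5) $$\theta(y,t)\le2\cdot8^{-j}\qquad\text{whenever }(y,t)\in F,\ y\notin\Gamma_j .$$

Thus $N$ lies in the parts of the two graphs above $\bigcup\Gamma_j$. On $\Gamma_j$ the function $f$ is a finite sum of piecewise affine functions, which proves (2).

By (5.3), the part of either graph above $\Gamma_i$ has length at most $C\,8^ih_i^{1-m}$. Above $\Gamma_i\setminus\Gamma_{i-1}$ we have $\theta\le16\cdot8^{-i}$, and above $\Gamma_0$ we have $\theta\le1$. Using (5.5) again, we find

(5.6) $$\int_{\{\theta>\tau\}}\theta\,dH^1\le C\sum_{i\le j}h_i^{1-m}\le C'h_j^{1-m}\qquad\text{for }\tau\ge2\cdot8^{-j}.$$

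It remains to choose the $h_j$. Put $\tau_j=\min(1,16\cdot8^{-j})$ and $\lambda_j=\Lambda(\tau_j)^{-1/(m-1)}$. By (5.2) and the monotonicity of $\Lambda$, we have $\sum8^j\lambda_j<\infty$. The numbers $g_j=\sum_{i\ge j}2^{i-j}\lambda_i$ satisfy
$$g_j\ge\lambda_j,\qquad g_j\ge2g_{j+1},\qquad\sum8^jg_j\le\tfrac43\sum8^j\lambda_j<\infty .$$
Let $h_j$ be the largest power of $2$ not exceeding $g_j/g_0$. This sequence is admissible, and $h_j^{1-m}\le C\Lambda(\tau_j)$. Every $\tau\in(0,1]$ lies in some interval $[2\cdot8^{-j},\tau_j]$, on which $\Lambda(\tau_j)\le\Lambda(\tau)$. So (5.6) gives (3).

For general $q$, carry out the same construction with $m=k-q+1$ and take the product with $R^{q-1}$. Let $X$ consist of $v$ and an orthonormal basis of the new factor. The added vectors are tangent everywhere, and the contingent vectors found above remain contingent. Hence the defect vanishes off the two graphs and satisfies (5.5), as before. The exceptional set lies in the products of the same segments with $R^{q-1}$, on which $H^q$ is the product measure. Therefore (5.6) holds on each ball with $H^q$ in place of $H^1$, and (1)–(3) follow. Q.E.D.

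Taking $k=2$ and $q=1$, we obtain the sphere in $R^3$ mentioned in the abstract.

(5.7) COROLLARY. *Let $1\le q<k\le n-1$ and $p>0$. The following are equivalent:*

(1) *$p\le k-q+1$.*

(2) *Whenever the closed set $F\subset R^n$ is a topological $k$-manifold without boundary, $X$ is Lipschitz of rank at least $q$ on $N$, and $\int_{B\cap F}\theta^p\,dH^q<\infty$ for every ball $B$, the set $F$ is flow-invariant.*

PROOF. Since $\theta$ is locally bounded, (1) implies (2) by (4.3). If $p>k-q+1$, apply (5.1) with $\Lambda(\tau)=\tau^{-\gamma}$, where $k-q<\gamma<p-1$. In that example $\theta\le1$, and
$$\int_{B\cap F}\theta^p\,dH^q=(p-1)\int_0^1\tau^{p-2}\Lambda_B(\tau)\,d\tau<\infty .$$
Thus (2) fails. Q.E.D.

Finally, the Lipschitz hypothesis on $F$ in (4.4) is also best possible.

(5.8) COROLLARY. *Let $1\le q<k\le n-1$, and let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(r)/r\to\infty$ as $r\downarrow0$. The construction above can be carried out so that $f$ has modulus of continuity $O(\omega)$, while conclusions (1) and (2) of (5.1) hold. In particular, $H^k(N)=0$ and $F$ is not flow-invariant.*

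PROOF. Conclusions (1) and (2) hold for every admissible sequence $h_j$. Choose it so that $\omega(r)\ge16^jr$ for $0<r\le h_j$ and $j\ge1$. Then $8^j\min(r,h_j)\le2^{-j}\omega(r)$ for all $r>0$ and $j\ge1$, while $\min(r,1)\le C\omega(r)$. Since
$$|\varphi_j(y)-\varphi_j(y')|\le C\min(|y-y'|,h_j),$$
summation gives $|f(y)-f(y')|\le C\omega(|y-y'|)$. Q.E.D.
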